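# A Coefficient-Free Maximum Principle for Interface Jumps and Uniformly Convergent Tailored Finite Point Operator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tailored finite point operator networks satisfy an elliptic equation exactly in each cell and are trained only on the jumps between cells. Their accuracy depends on whether small jumps force a small error in the presence of thin layers and high contrast. We prove that they do. On any polyhedral partition, in any dimension, a piecewise solution of $-\nabla\cdot(a\nabla u)+bu=0$ with continuous flux satisfies
$$\|u\|_\infty\le C\,\|[u]\|_\infty,$$
where $C$ depends only on the partition. Here $a>0$ is any cellwise constant function and $b\ge0$ is any bounded function. There is no quasi-monotonicity assumption and no logarithmic loss. Consequently, a finite point loss without penalty weights is equivalent to the maximum error, uniformly in all coefficients. On a fixed square grid in two dimensions, we construct explicit spaces with $O(p^2)$ unknowns per edge in which the minimizer of this loss has relative maximum error $Ce^{-cp}$. This rate is uniform over all positive diffusion and reaction coefficients, including at cross points.

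## Introduction

Operator networks for interface problems must represent boundary layers, interior layers, and singularities where materials meet. Du, Xu, Kong, Li and Huang (2024) proposed the physics-informed tailored finite point operator network (PI-TFPONet) for this purpose. It outputs the coefficients of local exact solutions, so its loss involves only the cell boundaries. They reported good accuracy on singularly perturbed and high-contrast examples, and bounded the error by the square root of the loss plus a mesh term.

Their proofs are written in one dimension and do not carry over to two. Their two-dimensional trial functions have zero mixed derivative in every cell. Thus the broken $H^2$ error is at least $\|\partial_1\partial_2u\|_{L^2}$, whatever the mesh.

Higher dimensions also introduce cross points. At the center of a checkerboard with conductivities $a_1\gg a_2$, solutions behave like $r^\lambda$ with
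$$\lambda=\tfrac4\pi\arctan\sqrt{a_2/a_1}$$
(Kellogg 1974). No modulus of continuity is uniform in the contrast. With reaction terms, layers of unrelated widths meet at the same point.

This leaves two questions. Can jumps control the pointwise error independently of the coefficients? Can a fixed number of local functions make that error small for every choice of coefficients?

### Contributions

- We prove a maximum principle for interface jumps on every polyhedral partition, with a constant independent of $a$ and $b$ (Theorem 1).
- We deduce two-sided bounds between the maximum error and a finite point loss (Theorem 2). We also show that the solution depends analytically on $\log a$ and $\log b$, uniformly in the maximum norm.
- In two dimensions we prove root-exponential convergence in the maximum norm on an unrefined grid. The result is uniform in all contrasts and all layer widths simultaneously (Theorem 3).

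### Related Works

**Tailored finite point solvers.** The interface method is due to Huang (2009). Its bases are used for operator learning by Du et al. (2024) and Xiao et al. (2026). We use face fluxes as unknowns and reconstruct by local Neumann problems, as in the multiscale hybrid-mixed method of Araya et al. (2013).

**High-contrast estimates.** Robust energy estimates commonly assume that $a$ is quasi-monotone around each vertex, which excludes checkerboards (Dryja, Sarkis and Widlund 1996; Bernardi and Verfürth 2000). Cai, He and Zhang (2015) avoid this assumption for particular discontinuous finite element solutions. Cohen et al. (2023) obtain contrast-independent reduced models in $H^1$, with rates under an additional geometric assumption. These results do not bound the pointwise error of an arbitrary trial function.

**Singular perturbation estimates.** Demlow and Kopteva (2016) give maximum-norm a posteriori estimates for one diffusion parameter, with logarithmic factors. Robust exponential convergence of $hp$ methods on polygons is proved by Faustmann and Melenk (2016) and Banjai, Melenk and Schwab (2020). The former includes the maximum norm. Neither covers arbitrary jumps of the diffusion coefficient.

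**Potential theory.** For a single polyhedral surface in $\mathbb R^3$, the classical double layer equation is solvable in continuous functions (Rathsfeld 1992; work of Grachev and Maz'ya presented in Maz'ya 2012). For finite resistor networks, bounds independent of the conductances follow from the theorem of Stewart (1989) and Todd (1990), which Vavasis (1996) applied to finite elements. Theorem 1 is a continuum counterpart of those network bounds. To our knowledge it is new already for planar partitions with cross points.

## Preliminary

### Interface Problems

Let $\mathcal T$ be a finite family of compact convex polytopes in $\mathbb R^d$, called cells, with nonempty disjoint interiors. Let $\Omega$ be the interior of their union and $\Gamma$ the union of their boundaries. Set
$$H=\prod_{K\in\mathcal T}H^1(K),\qquad V=\{v\in H:[v]=0\text{ on }\Gamma\}.$$
Functions are extended by zero outside $\Omega$, so the jump $[v]$ includes the boundary value. Gradients are taken cellwise.

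Let $a=a_K>0$ on each cell and $0\le b\in L^\infty(\Omega)$. We consider
$$-\nabla\cdot(a\nabla u)+bu=f\ \text{ in }\Omega\setminus\Gamma,\qquad [u]=g_D\ \text{ on }\Gamma,\qquad [a\partial_nu]=0\ \text{ on }\Gamma\cap\Omega. \tag{1}$$
A solution is a function $u\in H$ with $[u]=g_D$ and
$$\int_\Omega(a\nabla u\cdot\nabla v+buv)=\int_\Omega fv\qquad(v\in V). \tag{2}$$
We assume that $g_D$ is the jump of some element of $H$. We write $\|f/b\|_\infty$ for the least $\kappa$ such that $|f|\le\kappa b$.

### Prior Physical Information

Suppose $b=b_K>0$ and $f=f_K$ are constant on each cell. Put $\mu_K=\sqrt{b_K/a_K}$ and $q_K=f_K/b_K$. The solution in a cell is determined by its outward flux:
$$u(x)=q_K+\frac1{a_K}\int_{\partial K}N_K(x,y)\,(a\partial_nu)(y)\,dS(y). \tag{3}$$
Here $N_K$ is the Neumann function of $-\Delta+\mu_K^2$. On a cube it is an explicit sum over images. If the flux is constant on each face of the cube, (3) becomes
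$$q_K+\sum_{i=1}^d\big(c_i^+e^{\mu_Kx_i}+c_i^-e^{-\mu_Kx_i}\big), \tag{4}$$
which is the PI-TFPONet ansatz.

## Methods

In this section the cells meet face to face, $b>0$ and $f$ are cellwise constant, and $g_D$ is continuous on each closed face.

**Definition of the network.** On each oriented face $E$, choose a finite-dimensional space $\Sigma_E$ of flux densities, contained in $L^s(E)$ for some $s>\max(1,d-1)$. The network outputs one element of each $\Sigma_E$. Both adjacent cells use this flux in (3). The resulting function $u_\theta$ satisfies (2) and is continuous on each closed cell. A prescribed flux jump can be included by adding it on one side of the face. Our estimates hold for any architecture.

**Loss function.** On a face $E$, the defect $[u_\theta]-g_D$ lies in the span of $1$, $g_D$, and the traces of the basis functions of the adjacent cells. Let $k_E$ be the dimension of this span. Choose a set $X_E$ of $k_E$ Fekete points, that is, points maximizing the modulus of its interpolation determinant. These points do not depend on $f$. Define
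$$\mathcal L(\theta)=\sum_E\sum_{x\in X_E}\big([u_\theta](x)-g_D(x)\big)^2. \tag{5}$$

**Flux spaces in two dimensions.** Consider a square grid, scaled to have side length $2$, and fix an integer $p\ge1$. Split each edge at its midpoint. Fix a vertex, let $r\le1$ be the distance from it, and put $t=\log r$. For the cells $K$ and half-edges $E$ at this vertex, define
$$Z_K(t)=a_K\max(1,\mu_Ke^t),\qquad Z_E(t)=\min_{K\supset E}Z_K(t).$$

The *critical points* are $t=0$ and the negative solutions of $a_K\mu_Ke^t=a_{K'}$, where $K,K'$ are cells at the vertex, possibly equal. They divide $(-\infty,0)$ into at most $17$ open intervals, called *gaps*.

On a given gap, a cell is *diffusive* if $\mu_Ke^t<1$ and *reactive* otherwise. A half-edge is *free* if it separates either

- two diffusive cells, or
- a diffusive cell $K$ and a reactive cell $K'$ with $Z_{K'}<Z_K$.

For free $E$, let $w_E$ be the sum of $a_K$ over the adjacent diffusive cells. Define a matrix $P$ on the free half-edges by $P_{EE'}=a_K/w_E$ if $E\ne E'$ bound the same diffusive cell $K$, and $P_{EE'}=0$ otherwise.

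This matrix is substochastic and satisfies $w_EP_{EE'}=w_{E'}P_{E'E}$. Its eigenvalues, of which there are at most four, can therefore be written as $\cos(\pi\lambda_j/2)$ with $\lambda_j\in[0,2]$. Set
$$\mathcal D=\partial_t\prod_j(\partial_t^2-\lambda_j^2). \tag{6}$$
The cosine relation is familiar from equilateral metric graphs (von Below 1985). For a checkerboard it recovers Kellogg's exponent.

If a gap has length less than $2p+1$, divide it into at most $2p+1$ *short* intervals of length at most one. Otherwise, remove $p$ short intervals of length one from each finite end, leaving one *long* interval. The trial fluxes on $E$ are
$$\sigma(r)=r^{-1}Z_E(\log r)\,y(\log r), \tag{7}$$
where:

- on each short interval, $y$ is a polynomial of degree at most $p$;
- on each long interval, $y\in\ker\mathcal D+\operatorname{span}\{e^t,e^{-t}\}$;
- $y(t)\to0$ as $t\to-\infty$.

No continuity of $y$ is required. The last condition forces exponential decay, so $\sigma\in L^s$ for some $s>1$. There are at most $Cp^2$ unknowns per edge, with $C$ absolute.

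## Theoretical Results

Complete proofs are given in the Appendix.

### A Maximum Principle for Jumps

**Theorem 1.** *There is a constant $C_{\mathcal T}$, depending only on the partition, such that for all cellwise constant $a>0$ and all bounded $b\ge0$, every solution of (1) satisfies*
$$\|u\|_\infty\le\|f/b\|_\infty+C_{\mathcal T}\|g_D\|_{L^\infty(\Gamma)}. \tag{8}$$
*For $M$ cubes of a uniform grid, one can take $C_{\mathcal T}=C_dM$. For a uniform refinement, of side $h$, of a fixed cubical grid on whose cells $a$ is constant, (8) holds with constant $C/h$. This order in $h$ is sharp.*

**Proof sketch.** By duality, we must bound the total absolute flux of the Green function through $\Gamma$. A bound at each scale is insufficient, because arbitrarily many scales contribute near a cross point.

We instead bound the absolute flux of the heat kernel, integrated over all time. This quantity does not increase when a spherical partition is replaced by the cone over it, which permits induction on the dimension. High contrast can make the heat flow arbitrarily slow. However, the number of slow modes is bounded, so their fluxes change sign only a bounded number of times.

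### Equivalence of Loss and Error

**Theorem 2.** *Let $k=\max_Ek_E$ and $m=\sum_Ek_E$. In any dimension, for every input and every network output,*
$$\frac{1}{2\sqrt m}\sqrt{\mathcal L(\theta)}\le\|u_\theta-u\|_\infty\le C_{\mathcal T}\sqrt k\,\sqrt{\mathcal L(\theta)}. \tag{9}$$

The loss thus also bounds the error on inputs that were not used in training.

**Remark.** Suppose the coefficients in (4) are unconstrained, as in Du et al. The flux jump $j_E$ is then constant on each interior face. It can be removed in either adjacent cube by a hyperbolic cosine of maximum modulus $|j_E|/(\sqrt{a_Kb_K}\tanh(\mu_Kh))$. Theorem 1 gives
$$\|u_\theta-u\|_\infty\le C\left(\|[u_\theta]-g_D\|_\infty+\max_E\frac{|j_E|}{\max_{K\supset E}\sqrt{a_Kb_K}\tanh(\mu_Kh)}\right),$$
with $C$ depending only on the grid.

Du et al. also raise the case in which $a$ and $b$ are inputs. The corresponding solution operator is uniformly analytic on the whole unbounded parameter domain.

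**Corollary 1.** *Let $q\in L^\infty$. Let $z,z'$ be cellwise constant complex functions with $|z-1|,|z'-1|<1/(8C_{\mathcal T}+8)$. The solution $u\in V$ of*
$$-\nabla\cdot(za\nabla u)+z'bu=z'bq$$
*is holomorphic in $(z,z')$ with values in $L^\infty$, and $\|u\|_\infty\le3\|q\|_\infty$.*

### Uniform Convergence for Singularly Perturbed and High-Contrast Problems

**Theorem 3.** *Let $\mathcal T$ consist of $M$ squares of a uniform grid. Let $a>0$, $b>0$ and $f$ be cellwise constant, and let $g_D=0$. There are fluxes of the form (7) whose reconstruction $u_p$ satisfies*
$$\|u_p-u\|_\infty\le Ce^{-cp}\|u\|_\infty. \tag{10}$$
*If $\mathcal L_{\min}$ is the minimum of (5) over these fluxes, every network output satisfies*
$$\|u_\theta-u\|_\infty\le CM^{3/2}e^{-cp}\|u\|_\infty+CMp\sqrt{\mathcal L(\theta)-\mathcal L_{\min}}. \tag{11}$$
*The constants $C,c>0$ are absolute. The method uses $O(Mp^2)$ unknowns and collocation points.*

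**Proof sketch.** After division by $Z_E/r$, the exact flux is uniformly analytic in $\log r$ on each gap. Far from the critical points, it is exponentially close to $\ker\mathcal D$. A long interval therefore needs only a bounded number of functions, whatever its length. We also match the total flux on each interval, which prevents errors from accumulating across scales.

**Remark.** For fixed $a$ and $b$, the minimum-norm minimizer of (5) is linear in $f$. A single linear layer therefore attains $\mathcal L_{\min}$ for all inputs.

If $b\ge b_0>0$ and $f$ are cellwise Lipschitz, Theorem 1 shows that freezing them changes $u$ by $O(h)$, uniformly in $a$. Taking $p$ to be a sufficiently large multiple of $\log(1/h)$ then gives uniform first-order convergence, with $O(\log^2(1/h))$ unknowns per cell.

## Conclusion

Once the flux is continuous, the jumps of a piecewise solution control its maximum norm with a purely geometric constant. This justifies training on jumps alone in every dimension and for every contrast. In two dimensions, enriched flux spaces give convergence that is uniform in all coefficients.

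We have assumed flat interfaces and cellwise constant scalar diffusion, and proved the convergence rate only on planar square grids. The constants are not explicit. Our counts concern unknowns and collocation points, and do not include quadrature, point selection or optimization. We report no numerical experiments.

## References

- Araya, R.; Harder, C.; Paredes, D.; and Valentin, F. 2013. Multiscale hybrid-mixed method. *SIAM J. Numer. Anal.* 51.
- Banjai, L.; Melenk, J. M.; and Schwab, C. 2020. $hp$-FEM for reaction-diffusion equations II. arXiv:2004.10517.
- Bernardi, C.; and Verfürth, R. 2000. Adaptive finite element methods for elliptic equations with non-smooth coefficients. *Numer. Math.* 85.
- Boccardo, L.; and Gallouët, T. 1989. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.* 87.
- Brandt, A. 1969. Interior estimates for second-order elliptic differential (or finite-difference) equations via the maximum principle. *Israel J. Math.* 7.
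- Cai, Z.; He, C.; and Zhang, S. 2015. Finite element methods for interface problems: robust residual-based a posteriori error estimates. arXiv:1510.06481.
- Cohen, A.; Dahmen, W.; Dolbeault, M.; and Somacal, A. 2023. Reduced order modeling for elliptic problems with high contrast diffusion coefficients. arXiv:2304.10971.
- Demlow, A.; and Kopteva, N. 2016. Maximum-norm a posteriori error estimates for singularly perturbed elliptic reaction-diffusion problems. *Numer. Math.* 133.
- Dryja, M.; Sarkis, M.; and Widlund, O. 1996. Multilevel Schwarz methods for elliptic problems with discontinuous coefficients in three dimensions. *Numer. Math.* 72.
- Du, T.; Xu, X.; Kong, W.; Li, Y.; and Huang, Z. 2024. Physics-informed tailored finite point operator network for parametric interface problems. arXiv:2409.10284.
- Faustmann, M.; and Melenk, J. M. 2016. Robust exponential convergence of $hp$-FEM in balanced norms for singularly perturbed reaction-diffusion problems: corner domains. arXiv:1610.09211.
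- Huang, Z. 2009. Tailored finite point method for the interface problem. *Netw. Heterog. Media* 4.
- Itô, K.; and McKean, H. P. 1965. *Diffusion Processes and Their Sample Paths*. Springer.
- Kellogg, R. B. 1974. On the Poisson equation with intersecting interfaces. *Appl. Anal.* 4.
- Maz'ya, V. G. 2012. Representations and estimates for inverse operators in the harmonic potential theory for polyhedra. *Rend. Lincei Mat. Appl.* 23.
- Rathsfeld, A. 1992. The invertibility of the double layer potential operator in the space of continuous functions defined on a polyhedron: the panel method. *Appl. Anal.* 45.
- Stewart, G. W. 1989. On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112.
- Todd, M. J. 1990. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.* 38.
- Vavasis, S. A. 1996. Stable finite elements for problems with wild coefficients. *SIAM J. Numer. Anal.* 33.
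- von Below, J. 1985. A characteristic equation associated to an eigenvalue problem on $c^2$-networks. *Linear Algebra Appl.* 71.
- Xiao, S.; Li, Y.; Huang, Z.; and Wu, H. 2026. A geometry-aware operator learning framework for interface problems on varying domains. arXiv:2604.04061.

## Appendix: Additional Theoretical Results

### Stability Estimate for the Interface Flux

For the induction, we allow partitions in either $\mathbb R^n$ or the unit sphere $S^n$, with $n\ge1$. Spherical cells are convex polytopes contained in open hemispheres. Central projection identifies each of them with a Euclidean polytope.

Let $X$ be the union of the cells, and define $\Gamma,H,V,a$ as before. Constants in this subsection depend only on the partition. We use the weighted norm
$$\|w\|_1=\int_Xa|w|.$$

Let $A$ be the self-adjoint operator on $L^2(X,a)$ associated with the form $\int a\nabla w\cdot\nabla v$ on $V$. It has compact resolvent, and $e^{-tA}$ is a positive contraction for $\|\cdot\|_1$. For each fixed $a$, Nash's inequality shows that $e^{-A}$ maps $L^1$ into $L^2$.

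For $w\in D(A)$ and $\varphi\in H$, put
$$J(w,\varphi)=\int_Xa(\nabla w\cdot\nabla\varphi-\varphi Aw),\qquad |w|_\Gamma=\sup_{\|[\varphi]\|_\infty\le1}J(w,\varphi).$$
This is the weak form of $\int_\Gamma|a\partial_nw|$. It is a seminorm, possibly infinite, that vanishes on $\ker A$ and is lower semicontinuous in the graph norm.

**Proposition 1.** *For every partition there is $\Phi$, independent of $a$, such that*
$$\int_0^\infty|e^{-tA}\psi|_\Gamma\,dt\le\Phi\|\psi\|_1\qquad(\psi\in L^2). \tag{12}$$

Whenever (12) holds, it implies
$$|w|_\Gamma\le\Phi\|Aw\|_1\qquad(w\in D(A)). \tag{13}$$
Indeed, $\int_\epsilon^Te^{-tA}Aw\,dt$ converges in the graph norm to $w$ minus its projection onto $\ker A$, as $\epsilon\to0$ and $T\to\infty$.

We need four lemmas. The first uses the truncation method of Boccardo and Gallouët (1989), scaled separately for each cell.

**Lemma 1.** *For $w\in D(A)$ and $\psi\in L^2$,*
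$$\int_Ka|\nabla w|\le C_K\|Aw\|_1,\qquad \int_0^1\|\nabla e^{-tA}\psi\|_1\,dt\le C\|\psi\|_1.$$
*The constant $C_K$ depends only on $K$. For a cube of side $h$, one can take $C_K=C_nh$.*

*Proof.* Let $\gamma=1/(2n)$ and $\beta(v)=\int_0^v(1+|s|)^{-1-\gamma}ds$, so that $|\beta|\le1/\gamma$. For a function $v$ on $K$, write
$$Y=\int_K|\nabla v|,\qquad G=\int_K\beta'(v)|\nabla v|^2.$$
Cauchy–Schwarz gives
$$Y^2\le G\int_K(1+|v|)^{1+\gamma}. \tag{14}$$

First suppose $\|Aw\|_1\le1$. Let $w_K$ be the mean of $w$ on $K$, and define $v=a_K(w-w_K)$ on all of $X$. Testing with $\beta(v)-\beta(-a_Kw_K)\in V$ gives $G\le2/\gamma$. The Sobolev–Poincaré inequality and (14) give $Y^2\le C(1+Y)^{1+\gamma}$. Hence $Y\le C_K$. The assertion for cubes follows by scaling.

Next let $\|\psi\|_1\le1$, $w=e^{-tA}\psi$ and $v=a_Kw$. Test the heat equation with $\beta(a_Kw)$. Since $0\le\int_0^w\beta(a_Ks)\,ds\le|w|/\gamma$, we obtain $\int_0^1G\,dt\le1/\gamma$.

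Also $\int_K|v|\le1$. Hölder's and Sobolev's inequalities therefore give
$$\int_K(1+|v|)^{1+1/n}\le\|1+|v|\|_{L^1(K)}^{1/n}\,\|1+|v|\|_{L^{n/(n-1)}(K)}\le C(1+Y).$$
By (14), $Y\le C(1+G)$. Integrate in time and sum over the cells. ∎

**Lemma 2.** *There are $N$ and $C$ such that, for every $a$, there is a projection $\Pi$ commuting with $e^{-tA}$, whose range is spanned by at most $N$ eigenfunctions of $A$, with*
$$\|\Pi\|_{1\to1}\le C,\qquad \|e^{-kA}(1-\Pi)\|_{1\to1}\le C2^{-k}\quad(k=0,1,\dots).$$

*Proof.* Put $T=e^{-A}$. We first approximate $T$ by finite-rank operators, uniformly in $a$.

Given $w\in H$ and $0<h\le1$, cut it off in a strip of width comparable to $\sqrt h$ along each cell boundary, and mollify at that scale. This produces $\widetilde w$, smooth and compactly supported in the cell interiors, with
$$\|w-\widetilde w\|_1+h\|\Delta\widetilde w\|_1\le C\sqrt h\,(\|w\|_1+\|\nabla w\|_1).$$
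The estimate is cellwise, so $C$ is independent of $a$. Since $A\widetilde w=-\Delta\widetilde w$, a bound of the same form holds for $\|(e^{-hA}-1)w\|_1$.

Apply this to $w=e^{-tA}\psi$, apply $e^{-(1-t)A}$, and integrate over $0<t<1$. Lemma 1 yields $\|(e^{-hA}-1)T\|\le C\sqrt h$. Hence
$$T_h=h^{-1}\int_0^he^{-tA}T\,dt$$
satisfies $\|T-T_h\|\le C\sqrt h$. Lemma 1 also gives $\|\nabla T_h\psi\|_1\le Ch^{-1}\|\psi\|_1$.

Now average $T_h\psi$ over a fixed subdivision of the cells into convex pieces of diameter at most $h^2$. By Poincaré's inequality, this changes $T_h$ by $O(h)$. We have proved:

(∗) For every $\epsilon>0$, the operator $T$ is within $\epsilon$ of an operator of rank at most $N(\epsilon)$, where $N(\epsilon)$ is independent of $a$.

Write $T=Q+UW$ with $\|Q\|\le1/8$, $W:L^1\to\mathbb C^{N_0}$ and $U:\mathbb C^{N_0}\to L^1$. By (∗) and Auerbach's lemma, $N_0$, $\|U\|$ and $\|W\|$ can be bounded uniformly.

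The function
$$D(z)=\det\big(I-W(z-Q)^{-1}U\big)$$
is holomorphic and uniformly bounded on $\{|z|>1/4\}\cup\{\infty\}$, with $D(\infty)=1$. The functions with these properties form a compact family. Each has a zero-free circle of radius in $[1/3,1/2]$, on which all nearby members are also bounded away from zero. By compactness, $|D|\ge c$ on some circle $|z|=\rho\in[1/3,1/2]$, with $c$ independent of $a$.

Cramer's rule and the Woodbury identity give $\|(z-T)^{-1}\|\le C$ on this circle. Define
$$1-\Pi=\frac1{2\pi i}\oint_{|z|=\rho}(z-T)^{-1}dz.$$
Both norm estimates follow from the holomorphic functional calculus.

On $\operatorname{ran}\Pi$, the inverse of $T$ is $-(2\pi i)^{-1}\oint z^{-1}(z-T)^{-1}dz$, which has norm at most some $C_1$. An operator within $1/(2C_1)$ of $T$ is therefore injective on this range. By (∗), the dimension of the range is uniformly bounded.

Finally, $\operatorname{ran}\Pi=T(\operatorname{ran}\Pi)\subset L^2$. Self-adjointness shows that it is spanned by eigenfunctions of $A$. ∎

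Every $x\in X$ is the center of a ball $B$, of radius $R<1$, in which the partition is a cone. In polar coordinates its metric is $dr^2+s(r)^2d\vartheta^2$, where $s(r)=r$ or $\sin r$. Put $dm=s^{n-1}dr$.

For $n\ge2$, the cross-section is a partition in $S^{n-1}$, called the *link*. We subdivide it if necessary so that its cells lie in open hemispheres. Denote its operator, pairing and seminorm by $A_S$, $J_S$ and $|\cdot|_S$.

Define $A_B$, $J_B$ and $|\cdot|_B$ on $B\cap X$ in the same way, using only the jumps on $\Gamma\cap B$. Thus $A_B$ has the Neumann condition at $r=R$.

**Lemma 3.** *If $n\ge2$ and the link satisfies (12), then $A_B$ satisfies (12) with the same constant. If $n=1$, then $A_B$ satisfies (12) with constant one.*

*Proof.* Let $w=e^{-tA_B}\psi$.

Suppose first that $n=1$ and the center separates conductivities $a_\pm$. Then $|w|_B=|aw'(0)|$. The function $v(t,r)=w(t,r)-w(t,-r)$ solves the heat equation on $(0,R)$, with a Dirichlet condition at $0$ and a Neumann condition at $R$. Splitting its initial value into positive and negative parts and using mass balance gives
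$$\int_0^\infty|v_r(t,0)|\,dt\le\int_0^R|v(0,r)|\,dr.$$
Since $|aw'(0)|\le\min(a_+,a_-)|v_r(t,0)|$, the claim follows. At a boundary point, use $w$ in place of $v$. At an interior point of a cell there is nothing to prove.

Let $n\ge2$. By density and Fatou's lemma, we may assume that $\psi(r,\cdot)$ lies in the span of finitely many fixed eigenfunctions of $A_S$. The same is then true of $w$ and $A_Bw$. By (13) for the link, $|\cdot|_S$ is finite on this span.

In the definition of $|w|_B$, it suffices to use functions $\varphi$ vanishing near the center. Indeed, truncation and multiplication by cutoffs do not increase jumps, and a point has zero capacity.

The projection of such a $\varphi$ onto the chosen angular eigenfunctions belongs to the form domain, so $J_B(w,\cdot)$ vanishes on it. Subtracting this projection removes the radial term and the term containing $A_Bw$. What remains is
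$$J_B(w,\varphi)=\int_0^Rs^{-2}J_S\big(w(r,\cdot),\varphi(r,\cdot)\big)\,dm.$$
Consequently,
$$|w|_B\le\int_0^Rs^{-2}|w(r,\cdot)|_S\,dm. \tag{15}$$

We now use the classical skew-product representation (Itô and McKean 1965). Let $\xi_t$ be the radial diffusion with generator $s^{1-n}\partial_r(s^{n-1}\partial_r)$, reflected at $R$. It is reversible with respect to $m$ and does not hit zero. Put $\tau_t=\int_0^ts(\xi_{t'})^{-2}dt'$. The Feynman–Kac formula, applied to each angular eigenfunction, gives
$$w(t,r,\cdot)=\mathbb E_r\big[e^{-\tau_tA_S}\psi(\xi_t,\cdot)\big].$$

Write $\mathbb E_m=\int\mathbb E_r\,dm(r)$. Time reversal preserves $\tau_t$, so (15) gives
$$|w(t)|_B\le\mathbb E_m\big[s(\xi_0)^{-2}|e^{-\tau_tA_S}\psi(\xi_t,\cdot)|_S\big]
=\mathbb E_m\big[s(\xi_t)^{-2}|e^{-\tau_tA_S}\psi(\xi_0,\cdot)|_S\big].$$
Integrate in $t$ and substitute $d\tau=s(\xi_t)^{-2}dt$. We obtain
$$\int_0^\infty|w(t)|_B\,dt\le\int_0^R\!\int_0^\infty|e^{-\tau A_S}\psi(r,\cdot)|_S\,d\tau\,dm\le\Phi\|\psi\|_1.\qquad∎$$

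**Lemma 4.** *Suppose every conical ball satisfies (12), with a constant independent of $a$. Then*
$$|w|_\Gamma\le C(\|Aw\|_1+\|\nabla w\|_1)\le C\|Aw\|_1, \tag{16}$$
$$\int_0^1|e^{-tA}\psi|_\Gamma\,dt\le C\|\psi\|_1. \tag{17}$$

*Proof.* Choose finitely many conical balls whose concentric balls of half the radius cover $X$. Take a smooth nonnegative partition of unity subordinate to these smaller balls. If $z_B\in D(A_B)$ agrees with $w$ for $r<R/2$, then splitting the test function gives
$$|w|_\Gamma\le\sum_B|z_B|_B.$$

Fix a ball and a smooth radial cutoff $\chi$, equal to one for $r\le R/2$ and zero for $r\ge3R/4$. Its gradient is tangent to all faces. Integration by parts therefore shows that $\chi w\in D(A_B)$, with
$$A_B(\chi w)=\chi Aw-2\chi'\partial_rw-w\Delta\chi. \tag{18}$$

For (17), take $w=e^{-tA}\psi$ and $z_B=\chi w$. Then $(\partial_t+A_B)z_B=g$, where $g=-2\chi'\partial_rw-w\Delta\chi$. Duhamel's formula, (12) on the ball, and Lemma 1 give, for every $\epsilon>0$,
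$$\int_0^1|e^{-\epsilon A_B}z_B|_B\,dt\le C\Big(\|\psi\|_1+\int_0^1\|g\|_1dt\Big)\le C\|\psi\|_1.$$
Let $\epsilon\to0$ and use Fatou's lemma.

For (16), we must eliminate the undifferentiated term in (18). Choose a smooth probability density $\omega$ supported in $(R/2,3R/4)$, and put
$$\bar w(\vartheta)=\int w(r,\vartheta)\omega(r)\,dr,\qquad z_B=\chi w+(1-\chi)\bar w.$$
If $n\ge2$, test the equation for $w$ with $\zeta(r)v(\vartheta)$, where $\zeta=\omega s^{3-n}$ and $v$ lies in the form domain of $A_S$. This shows that $\bar w\in D(A_S)$ and
$$A_S\bar w=\int(\zeta Aw-\zeta'\partial_rw)\,dm.$$
Hence $z_B\in D(A_B)$ and
$$A_Bz_B=\chi Aw-2\chi'\partial_rw-(w-\bar w)\Delta\chi+(1-\chi)s^{-2}A_S\bar w.$$
For $n=1$ the same formula holds without the last term.

On the support of $\Delta\chi$, we have $|w-\bar w|\le\int_{R/2}^{3R/4}|\partial_rw|\,dr$. Since $a$ is constant along rays,
$$\|A_Bz_B\|_1\le C\int_{B\cap X}a(|Aw|+|\nabla w|).$$
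Apply (13) on each ball and sum. The second inequality in (16) follows from Lemma 1. ∎

*Proof of Proposition 1.* We use induction on $n$. Lemma 3 supplies the hypothesis of Lemma 4, directly if $n=1$ and by the induction hypothesis otherwise.

By (17) and Lemma 2,
$$\int_0^\infty|e^{-tA}(1-\Pi)\psi|_\Gamma\,dt\le C\sum_{k\ge0}2^{-k}\|\psi\|_1.$$

It remains to treat $w(t)=e^{-tA}\Pi\psi$. By (16), for all $0\le t_1<t_2$,
$$\Big|\int_{t_1}^{t_2}w(t)\,dt\Big|_\Gamma\le C\|w(t_1)-w(t_2)\|_1\le C\|\psi\|_1. \tag{19}$$
Apply Auerbach's lemma to the real range of $\Pi$, modulo the kernel of $|\cdot|_\Gamma$. It gives at most $N$ real linear functionals $\ell_i$ satisfying
$$|\ell_i(v)|\le|v|_\Gamma\le\sum_j|\ell_j(v)|.$$

Each $\ell_i(w(t))$ is a sum of at most $N$ real exponentials. It therefore changes sign at most $N-1$ times. Applying (19) on the intervals of constant sign gives
$$\int_0^\infty|\ell_i(w(t))|\,dt\le CN\|\psi\|_1.$$
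Summing over $i$ completes the induction. ∎

### Proof of Theorem 1

Given $\psi\in L^2$, let $w\in V$ solve $Aw+(b/a)w=\psi$. Testing with Lipschitz approximations of $\operatorname{sign}w$ gives $\int b|w|\le\|\psi\|_1$. Hence $\|Aw\|_1\le2\|\psi\|_1$.

By (2),
$$\int a\psi u=\int fw-J(w,u).$$
Using (13), we obtain
$$\Big|\int a\psi u\Big|\le\big(\|f/b\|_\infty+2\Phi\|g_D\|_\infty\big)\|\psi\|_1.$$
Duality proves (8).

For a cubical grid, choose the cover in Lemma 4 periodically. It has bounded overlap, and only finitely many local configurations occur. Scaling gives
$$|w|_\Gamma\le C_d\big(\|Aw\|_1+h^{-1}\|\nabla w\|_1\big).$$
Lemma 1, applied to each cube, bounds this by $C_dM\|Aw\|_1$. If $a$ is constant on the cells of a fixed coarser grid, applying Lemma 1 to those cells gives $Ch^{-1}\|Aw\|_1$.

For sharpness, take $b=f=0$. On each cube, let $u$ equal the least number of faces that must be crossed to leave $\Omega$. Its flux is zero, its jumps are at most one, and its maximum is at least $c/h$. ∎

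### Proofs of Theorem 2 and Corollary 1

The error $e=u_\theta-u$ satisfies (2) with $f=0$. Thus
$$\tfrac12\|[e]\|_\infty\le\|e\|_\infty\le C_{\mathcal T}\|[e]\|_\infty.$$
By Cramer's rule, the Lagrange functions at Fekete points have modulus at most one. Hence $\|[e]\|_\infty\le\sqrt{k\mathcal L}$. Also $\mathcal L\le m\|[e]\|_\infty^2$. This proves Theorem 2. ∎

For the corollary, put $\kappa=1/(8C_{\mathcal T}+8)$. Given $u\in V\cap L^\infty$, define $\widetilde u\in V$ by
$$-\nabla\cdot(a\nabla\widetilde u)+b\widetilde u=-\nabla\cdot((1-z)a\nabla u)+b\big((1-z')u+z'q\big).$$
The function $\widetilde u-(1-z)u$ satisfies (2) with source $b((z-z')u+z'q)$. Its jumps are at most $2\kappa\|u\|_\infty$.

Theorem 1 extends to complex functions by taking real parts after rotation. It gives
$$\|\widetilde u\|_\infty\le\kappa(3+2C_{\mathcal T})\|u\|_\infty+(1+\kappa)\|q\|_\infty.$$
Thus $u\mapsto\widetilde u$ contracts in $L^\infty$ with factor at most $1/2$. It also contracts in the energy norm, with factor $\kappa$. The iterates starting from zero are polynomials in $(z,z')$ and converge uniformly to the solution. Their limit has norm at most $3\|q\|_\infty$. ∎

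### Regularity Estimate for Singularly Perturbed Interface Problems

Assume the hypotheses of Theorem 3, and normalize $\|u\|_\infty=1$. From now on all constants are absolute, apart from their dependence on the order of a derivative where no explicit dependence is shown.

In a cell $K$,
$$-\Delta u+\mu_K^2u=\mu_K^2q_K.$$
Testing with a fixed bump function gives
$$\mu_K^2|q_K|\le C(1+\mu_K^2). \tag{20}$$

Fix a vertex and use coordinates $(t,\vartheta)$, where $t=\log r$. On a half-edge $E$, let $\sigma_E(r)$ be the exact flux, let $u_E(t)$ be the trace of $u$, and set
$$y_E(t)=e^t\sigma_E(e^t)/Z_E(t).$$

**Lemma 5.** *The functions $u_E$ have uniformly bounded derivatives of each order on $(-\infty,0]$. On a gap $I$, the same holds for $u(t,\vartheta)$ in every diffusive cell, up to its sides. Each $y_E|_I$ extends holomorphically to a complex $c$-neighborhood of $I$, with modulus at most $C$.*

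*Proof.* Let $x_1$ run along $E$ and let $x_2$ be normal to it. Put $Q_\alpha=\{|x_1-r|<\alpha,\ |x_2|<\alpha\}$, intersected with $\Omega$. In $Q_{r/2}$, the coefficients and source do not depend on $x_1$.

We use the reflection method of Brandt (1969). Let $v$ be a bounded solution in $Q_\alpha$, with a source independent of $x_1$, that vanishes on $E$ if $E\subset\partial\Omega$. For $|x_0-r|\le\alpha-\rho$, the difference
$$v(x_0+s,x_2)-v(x_0-s,x_2),\qquad 0<s<\rho,$$
solves the homogeneous equation. By comparison, its modulus is at most
$$2\|v\|_\infty\rho^{-2}\big(s(2\rho-s)+(|x_2|-\alpha+\rho)_+^2\big).$$
Indeed, this barrier is nonnegative and superharmonic, has zero normal derivative on $x_2=0$, and dominates the boundary values.

It follows that $|\partial_1v|\le2\|v\|_\infty/\rho$ on $Q_{\alpha-\rho}$. Difference quotients show that $\partial_1v$ is again a solution. Iterating with $\rho=r/(4k)$ gives
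$$|\partial_1^ku|\le(8k/r)^k\quad\text{on }Q_{r/4}. \tag{21}$$

In either adjacent cell, the equation and (20) now give
$$|\partial_2^2\partial_1^ku|\le C^{k+1}k!\,r^{-k}(\mu_K^2+r^{-2}).$$
Interpolation on normal segments of length $\min(r/4,1/\mu_K)$ yields
$$|\partial_2\partial_1^ku|\le C^{k+1}k!\,r^{-k}(\mu_K+r^{-1}). \tag{22}$$
The flux can be computed from either side. Therefore
$$|\sigma_E^{(k)}(r)|\le C^{k+1}k!\,r^{-k-1}Z_E(\log r).$$

On a gap, $Z_E$ is a constant or a multiple of $e^t$. Taylor expansion proves the assertion about $y_E$, and (21) proves the assertion about $u_E$. In a diffusive cell, $\mu_Kr\le1$. The remaining bounds follow from (21), (22) and the equation near the sides, and from scaled interior estimates elsewhere. ∎

Fix a gap $I$, and let $\delta(t)$ be the distance from $t$ to its finite endpoints. Call a function *negligible* if its modulus on $I$ is at most $Ce^{-c\delta(t)}$. We use four rules, allowing $c$ to decrease.

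**(R1)** If a negligible function has uniformly bounded derivatives of every order, then its derivatives are negligible. This follows by interpolation on unit intervals or rectangles where $\delta\ge1$, and is trivial elsewhere.

**(R2)** Convolution with a kernel bounded by $Ce^{-|t|/2}$ preserves the class of functions that are uniformly bounded on $\mathbb R$ and negligible on $I$. To see this, split the integral at distance $\delta(t)/2$.

**(R3)** Suppose $v$ is uniformly bounded on $I\times[0,\pi/2]$. If $\Delta_{t,\vartheta}v$, $v(\cdot,\pi/2)$, and one of $v(\cdot,0)$ and $v_\vartheta(\cdot,0)$ are negligible, then so is $v$. On the rectangle $|t'-t|\le\delta(t)/2$, use the barrier
$$Ce^{-c\delta(t)}(5-\vartheta-\vartheta^2)+Ce^{-\delta(t)/4}\cosh\frac{t'-t}{2}\cos\frac\vartheta2.$$

**(R4)** If $g$ is continuous and negligible, then $\eta'-\lambda\eta=g$ has a negligible solution, uniformly in $\lambda\in\mathbb R$. Suppose $|g|\le Ce^{-c\delta}$. For $|\lambda|\le c/2$, integrate from the midpoint of $I$, or from $-\infty$ if $I$ is unbounded. Otherwise, integrate from the right endpoint when $\lambda>0$ and from the left endpoint when $\lambda<0$. In that case
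$$|\eta(t)|\le C\int_Ie^{-c|t-t'|/2}e^{-c\delta(t')/4}dt'\le Ce^{-c\delta(t)/4}.$$

**Lemma 6.** *On each gap, $y_E$ is the sum of an element of $\ker\mathcal D$ and a negligible function.*

*Proof.* By the choice of critical points, each ratio $a_K\mu_Ke^t/a_{K'}$ is either at most $e^{-\delta}$ throughout $I$ or at least $e^{\delta}$ throughout $I$. Also $e^t\le e^{-\delta}$.

*Step 1: the equations in the cells.* In a diffusive cell, (20) shows that
$$\Delta_{t,\vartheta}u=r^2\mu_K^2(u-q_K)$$
is negligible.

In a reactive cell, $\mu=\mu_K>1$, so $|q_K|\le C$. Let $x_2$ point from $E$ into $K$. Along the normal segment $0<x_2<r/4$, the function $v=u-q_K$ satisfies $v''-\mu^2v=O(r^{-2})$ by (21). Integrating $(e^{-\mu x_2}(v'+\mu v))'$ and using (22) gives
$$\mu^{-1}\partial_2u+u_E-q_K=O((\mu r)^{-2})\quad\text{on }E. \tag{23}$$
This quantity is negligible.

*Step 2: half-edges that are not free.* On such a half-edge, $u_E$ is a constant plus a negligible function. There are three cases.

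- On $\partial\Omega$, the trace is zero.
- Between two reactive cells, (23) and flux continuity give the mean of their values $q_K$, with weights $a_K\mu_K$.
- Between a diffusive cell $K$ and a reactive cell $K'$ with $Z_{K'}>Z_K$, Lemma 5 gives $|\mu_{K'}^{-1}\partial_2u|\le CZ_K/Z_{K'}$ on the reactive side. By (23), the constant is $q_{K'}$.

*Step 3: free half-edges.* For free $E$, define
$$v(t,\vartheta)=\sum_{K\supset E,\ K\text{ diffusive}}\frac{a_K}{w_E}\,u|_K(t,\vartheta),$$
measuring $\vartheta\in[0,\pi/2]$ from $E$ into each cell. Its Laplacian is negligible. Its derivative $v_\vartheta(t,0)$ is zero if both cells are diffusive, and is $O(Z_{K'}/Z_K)$ otherwise. In both cases it is negligible.

Extend all traces to $\mathbb R$ with uniformly bounded derivatives of each order. Consider the bounded harmonic function on $\mathbb R\times(0,\pi/2)$ with value $g$ at $\vartheta=\pi/2$ and zero normal derivative at $\vartheta=0$. Its trace at $\vartheta=0$ is
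$$\mathcal Kg=\frac1{\pi\cosh t}*g.$$
The symbol of $\mathcal K$ is $1/\cosh(\pi\tau/2)$. By (R3), $u_E-\mathcal K(v(\cdot,\pi/2))$ is negligible.

Let $U=(u_E')_{E\text{ free}}$. Differentiating and using Step 2, (R1) and (R2) shows that $(1-\mathcal KP)U$ is negligible. Multiplying by the adjugate matrix, whose entries are polynomials in $\mathcal K$ with bounded coefficients, shows that
$$\prod_j\big(1-\cos(\pi\lambda_j/2)\mathcal K\big)U\quad\text{is negligible}. \tag{24}$$

For $0\le\lambda\le2$, define
$$m_\lambda(\tau)=\frac{(\tau^2+\lambda^2)\cosh(\pi\tau/2)}{2(1+\tau^2)\sinh(\pi(\tau+i\lambda)/4)\sinh(\pi(\tau-i\lambda)/4)}.$$
This function is holomorphic on $|\operatorname{Im}\tau|\le1/2$ and equals $1+O((1+|\tau|)^{-2})$ there, uniformly in $\lambda$. Shifting the Fourier contour shows that its multiplier $\mathcal M_\lambda$ is the identity plus a convolution of the type in (R2). Moreover,
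$$(1-\partial_t^2)\mathcal M_\lambda\big(1-\cos(\pi\lambda/2)\mathcal K\big)=\lambda^2-\partial_t^2.$$
Applying these operators to (24) shows that $\mathcal Du_E$ is negligible for free $E$. By Step 2, the same holds for every half-edge.

*Step 4: the fluxes.* In a diffusive cell, (R3) shows that $\mathcal Du$ is negligible. By (R1), so is $\mathcal Du_\vartheta$.

Choose $K\supset E$ with $Z_E=Z_K$ on $I$. If $K$ is diffusive, then $y_E=\pm u_\vartheta$ on $E$. If $K$ is reactive, then (23) shows that $y_E=\pm(u_E-q_K)$ up to a negligible function. In both cases $\mathcal Dy_E$ is negligible.

Apply (R4) to each of the at most nine first-order factors of $\mathcal D$. This gives a negligible $g$ with $\mathcal Dg=\mathcal Dy_E$, and hence $y_E-g\in\ker\mathcal D$. ∎

### Proof of Theorem 3

*Step 1: approximation with conservation of flux.* Fix a half-edge and write $y=y_E$ and $Z=Z_E$. We construct a trial function $y_p$ and a continuous function $\eta$, vanishing at $0$ and at $-\infty$, such that
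$$Z(y-y_p)=(Z\eta)',\qquad \|y-y_p\|_\infty+\|\eta\|_\infty+\int_{-\infty}^0|\eta|\,dt\le\epsilon_p:=Ce^{-cp}. \tag{25}$$

On a short interval, Lemma 5 and Bernstein's approximation theorem give a polynomial of degree at most $p$ with error $Ce^{-cp}$. Adjust it by a constant so that $\int Z(y-y_p)=0$ on the interval. Define $Z\eta$ as the primitive vanishing at both ends. Since $Z$ varies by a factor of at most $e$, we have $|\eta|\le Ce^{-cp}$. There are $O(p)$ short intervals, and this factor is absorbed by decreasing $c$.

On a long interval $(t_-,t_+)$, write $y=y_0+g$ as in Lemma 6. Here $Z'=\kappa Z$ with $\kappa\in\{0,1\}$. By (R4), there is a negligible $\eta_0$ with $\eta_0'+\kappa\eta_0=g$. Choose $c_\pm$ so that
$$\eta=\eta_0-c_-e^{t_--t}-c_+e^{t-t_+}$$
vanishes at the endpoints. Omit the term with $c_-$ if $t_-=-\infty$.

Since $t_+-t_-\ge1$ and $\delta\ge p$ on this interval, $|c_\pm|\le Ce^{-cp}$. The function $y_p=y-\eta'-\kappa\eta$ belongs to $\ker\mathcal D+\operatorname{span}\{e^{\pm t}\}$, and the bounds in (25) hold.

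On the unbounded gap all cells are diffusive. For each fixed choice of coefficients, $u$ is continuous at the vertex by De Giorgi's theorem, including its boundary version. Interpolation with Lemma 5 gives $y(t)\to0$ as $t\to-\infty$. Hence $y_p\to0$, so $y_p$ is admissible. Being an exponential polynomial, $y_p$ decays exponentially, and therefore so does $y$.

In particular, the exact flux lies in $L^s$ for some $s>1$. Formula (3) holds for it, because test functions vanishing near the vertices are dense in $H^1(K)$.

*Step 2: the reconstruction error.* Fix a cell $K\supset E$, write $\mu=\mu_K$, and parametrize $E$ by $\gamma(r)$ for $0\le r\le1$. Put
$$F(r)=a_K^{-1}(Z\eta)(\log r),$$
extended by zero for $r>1$. By (25), $F(0)=F(1)=0$ and
$$|F(r)|\le(1+\mu r)|\eta(\log r)|,\qquad |F'(r)|\le\epsilon_p(1+\mu r)/r. \tag{26}$$
The contribution of $E$ to $(u-u_p)(x)$ is
$$\pm\int_0^1N_K(x,\gamma(r))F'(r)\,dr.$$

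Let $\mathsf K_0,\mathsf K_1$ be the modified Bessel functions. The method of images gives
$$N_K(x,z)=\frac1{2\pi}\sum_{x'}\mathsf K_0(\mu|x'-z|)+\widetilde N(x,z),$$
where $x'$ ranges over $x$ and its images in the eight neighboring squares.

Subtract the corresponding nine Gaussians from the Neumann heat kernel at time $s$. The gradient of the remainder is bounded for $s\le1$, since all other images stay away from $K$. It is $O(s^{-2})$ for $s\ge1$, by the eigenfunction expansion and the Gaussian formula. Integration against $e^{-\mu^2s}$ gives
$$|\nabla_z\widetilde N|\le C/(1+\mu^2).$$
By integration by parts and (26), $\widetilde N$ contributes at most $C\epsilon_p$.

Now fix an image $x'$ at distance $\rho>0$ from the vertex. Choose a cutoff $\chi$ equal to one on $[\rho/2,2\rho]$ and supported in $[\rho/4,4\rho]$, with $|\chi'|\le C/\rho$. Split $F=(1-\chi)F+\chi F$.

On the support of $1-\chi$ we have $|x'-\gamma(r)|\ge r/2$. Since $s\mathsf K_1(s)\le Ce^{-s/2}$, integration by parts bounds the first contribution by
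$$C\int_0^1\frac{|F(r)|}{r(1+\mu r)}\,dr\le C\int_{-\infty}^0|\eta|\,dt\le C\epsilon_p.$$

The function $(\chi F)'$ has integral zero and modulus at most $C\epsilon_p(1+\mu\rho)/\rho$. On its support, $|r-\rho|\le|x'-\gamma(r)|\le5\rho$. Subtracting the constant $\mathsf K_0(5\mu\rho)$ from the kernel bounds the second contribution by
$$C\epsilon_p\frac{1+\mu\rho}{\rho}\int_0^{5\rho}\big(\mathsf K_0(\mu s)-\mathsf K_0(5\mu\rho)\big)ds
=C\epsilon_p\frac{1+\mu\rho}{\rho}\int_0^{5\rho}\mu s\,\mathsf K_1(\mu s)\,ds\le C\epsilon_p.$$
Summing over the nine images and the eight half-edges of $K$ proves (10).

*Step 3: the loss.* For these spaces, $k\le Cp^2$, $m\le CMp^2$ and $C_{\mathcal T}\le CM$. The lower bound in (9), applied to $u_p$, gives
$$\sqrt{\mathcal L_{\min}}\le C\sqrt M\,p\,e^{-cp}\|u\|_\infty.$$
Insert $\sqrt{\mathcal L}\le\sqrt{\mathcal L_{\min}}+\sqrt{\mathcal L-\mathcal L_{\min}}$ into the upper bound in (9). Absorbing the factor $p^2$ into the exponential proves (11). ∎
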